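# STABLE 3D PHASE UNWRAPPING FROM ARBITRARILY SPACED SINGLE-AXIS TILTS NEEDS MESH $n^{-3/2}$, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Phase unwrapping for an $n\times n\times n$ object is analyzed in the discrete framework of Fannjiang, where an angular mesh of order $1/n$ is proposed. Fix a sufficiently small bound on the phase error and a sufficiently small Itoh constant. Then every single-axis tilt series of mesh $cn^{-3/2}$ that covers $\pm45^\circ$ and includes the untilted view unwraps the phases. Some series of mesh $Cn^{-3/2}\log^7n$ fail, even when they cover the whole half-turn. Over $\pm 45^\circ$, failure persists at mesh $O(n^{-3/2+5\gamma})$ with phase errors as small as $\exp(-n^\gamma)$, for $0<\gamma<1/10$.

In the same regime, if the directions can be placed freely in three dimensions, order $n\log n$ of them are necessary and sufficient. The dependence of this number on the Itoh constant and the noise level is also determined up to constant factors. The negative results concern noisy data and do not contradict uniqueness for exact data.

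## 1. INTRODUCTION

The wave leaving a strong phase object records a projection of the object modulo one cycle. For a thick object the projection can change by many cycles from one pixel to the next, even if the object changes by a small fraction of a cycle from one voxel to the next. Itoh's condition [11] then holds for the object but not for its projections, and the missing integers have to be inferred from other views. Unwrapping along the tilt angle has been demonstrated experimentally by Dardikman et al. [6].

Fannjiang [7] reduces 3D phase retrieval with a coded aperture to this problem and gives a uniqueness theorem for it [7, Theorem 9.2]. The argument has two steps. First, if neighbouring directions are within an angle $\epsilon$, the integer discrepancy between two solutions cannot depend on the direction. Second, a discrepancy that does not depend on the direction must vanish. The mesh for the first step is estimated roughly as $\epsilon=O(1/n)$, and the revised version [8] keeps this estimate.

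A mesh of order $1/n$ is the usual sampling rate of linear tomography. It makes neighbouring projections close relative to their size, but their size can be many cycles. We ask which mesh guarantees unwrapping when the phases carry a small error.

For single-axis tilting the answer is $n^{-3/2}$, up to logarithms. The exponent comes from the turning points of a pixel value as a function of the tilt. Near a turning point, a mesh $n^{-3/2}$ is fine enough to lock onto one integer, and the lock cannot be lost afterwards (Theorem 3.3). Our main construction shows that a substantially coarser mesh can step over every turning point, at all pixels at once (Theorem 4.1). The object is a Siemens star convolved with a kernel built from an integer sequence with many vanishing moments. Its projections are almost exact scalar multiples of one integer array.

We also bound how much can be gained by placing the directions well. At a fixed noise level every scheme in three dimensions needs at least order $n\log n$ directions, and for a small Itoh constant a single-axis series attains this order (Theorem 5.1).

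The closest work outside [7, 8] concerns modulo sampling of bandlimited signals. Bhandari, Krahmer and Raskar [3] recover such signals from finite differences on a uniform grid, and [15] treats second differences under jitter. A sampling rate proportional to the square root of the amplitude is familiar from second differences. Here the grid is arbitrary, and we show that tomographic consistency does not improve the exponent. The modulo Radon transform of [2] is unfolded by oversampling the detector, whereas our detector grid is fixed. Romero and Shafkulovska [13] prove stability on irregular grids under an energy bound, with a constant depending on the grid and on that bound. Their instability examples use integer sequences whose Fourier transform is small on a band, as does our construction.

Section 2 fixes the model. Sections 3 and 4 give the two halves of the mesh result, Section 5 counts directions, and Section 6 lists what remains open. The longer proofs are in the appendices.

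## 2. DISCRETE SET-UP

We use the discrete X-ray transform of [1], as in [7]. Let $n\ge3$ and $p=2n-1$. Write $\mathbb Z_n=\mathbb Z\cap[-n/2,n/2)$, and define $\mathbb Z_p$ likewise. An *object* is a real array on $\mathbb Z^3$ that vanishes outside $\mathbb Z_n^3$. We omit the absorptive part, which is not wrapped. Phases are measured in cycles, so the wavenumber is $\kappa=2\pi$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**2.1. Projections.** Put $\omega_l=2\pi l/p$ and $D_p(t)=p^{-1}\sum_{l\in\mathbb Z_p}e^{\mathrm i\omega_lt}$. For $|\alpha|,|\beta|\le1$, the projection of $h$ along $\mathbf t=x(\alpha,\beta)=(1,\alpha,\beta)$ is

$$h_{\mathbf t}(c_1,c_2)=\sum_{i,j,k}h(i,j,k)\,D_p(c_1+\alpha i-j)\,D_p(c_2+\beta i-k),\qquad (c_1,c_2)\in\mathbb Z_p^2. \tag{1}$$

Projections along $y(\alpha,\beta)=(\alpha,1,\beta)$ and $z(\alpha,\beta)=(\alpha,\beta,1)$ are defined by permuting the coordinates. A *scheme* $\mathcal T$ is a finite nonempty set of such directions.

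For the slice $H=h(\cdot,\cdot,c_2)$, let $\widehat H(\xi,\eta)=\sum_{i,j} H(i,j)e^{-\mathrm i(i\xi+j\eta)}$. Expanding $D_p$ gives the Fourier slice formulas

$$h_{x(s,0)}(c_1,c_2)=\frac1p\sum_{l\in\mathbb Z_p}\widehat H(-s\omega_l,\omega_l)e^{\mathrm i\omega_lc_1},\qquad h_{y(s,0)}(c_1,c_2)=\frac1p\sum_{l\in\mathbb Z_p}\widehat H(\omega_l,-s\omega_l)e^{\mathrm i\omega_lc_1}. \tag{2}$$

A finite set $S\subset[-1,1]$ defines two tilt series about the $z$-axis:

$$\mathcal T_x(S)=\{x(s,0):s\in S\},\qquad \mathcal T_{xy}(S)=\{x(s,0),\,y(s,0):s\in S\}.$$

The first ranges over $\pm45^\circ$ and the second over the half-turn. We call $S\subset I$ *$\epsilon$-dense* in an interval $I$ if every closed subinterval of length $\epsilon$ meets $S$.

**2.2. Ambiguities and wrap counts.** Let $\operatorname{var}(f)$ be the largest difference of $f$ between adjacent points of $\mathbb Z^3$, including pairs that cross the boundary of the cube. Given an *Itoh constant* $0<\rho\le1$, call $f$ *admissible* if $\operatorname{var}(f)\le\rho/2$. The Itoh condition of [7] corresponds to $\rho<1$. The differences of admissible objects are exactly the objects $h$ with $\operatorname{var}(h)\le\rho$. Throughout,

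$$R=\rho n .$$

This bounds the change, in cycles, of an untilted projection of $h$ between adjacent pixels.

**Definition 2.1.** Let $0\le\delta<1/2$. A *$\delta$-ambiguity* of $\mathcal T$ is an object $h$ with $\operatorname{var}(h)\le\rho$ such that

$$\|h_{\mathbf t}-\nu_{\mathbf t}\|_\infty\le\delta\qquad(\mathbf t\in\mathcal T)$$

for some integer arrays $\nu_{\mathbf t}$, called its *wrap counts*. The scheme *$\delta$-unwraps* if the wrap counts of every $\delta$-ambiguity vanish.

If $\mathcal T$ $\delta$-unwraps, two admissible objects that fit the same wrapped data to within $\delta/2$ have unwrapped projections within $\delta$ of each other. Otherwise there are admissible objects $\pm h/2$ whose projections differ somewhere by at least $1-\delta$, while their exit waves $e^{\pm\pi\mathrm ih_{\mathbf t}}$ differ by at most $2\pi\delta$ at every pixel. Masks and beam splitters act on the exit waves, so they cannot remove this obstruction.

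## 3. A SUFFICIENT MESH

The projections themselves can be much larger than $R$. We therefore apply an integer filter across the detector, which preserves congruences modulo one:

$$\Phi a(c_1,c_2)=a(c_1+2,c_2)-2a(c_1+1,c_2)+2a(c_1-1,c_2)-a(c_1-2,c_2),$$

with indices taken modulo $p$. The *trace* of $h$ at a pixel is

$$G(s)=\Phi h_{x(s,0)}(c_1,c_2),$$

where (1) is used for all real $s$. If $h$ is a $\delta$-ambiguity of $\mathcal T_x(S)$, every trace is within $6\delta$ of an integer at each point of $S$.

**Lemma 3.1.** *If $\operatorname{var}(h)\le\rho$, every trace satisfies $|G^{(k)}|\le12R\,(\pi n/2)^k$ on $\mathbb R$, for all $k\ge0$.*

Call a trace *locked* on $I$ if it stays within $1/4$ of a single integer throughout $I$.

**Lemma 3.2.** *Let $\delta\le1/200$ and $S\subset I\subset[-1,1]$. Let $h$ be a $\delta$-ambiguity of $\mathcal T_x(S)$ whose traces are all locked on $I$. Then its wrap counts do not depend on $s\in S$. If also $0\in S$ and $I\supset[-120\rho,120\rho]$, they vanish.*

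Both lemmas are proved in Appendix A.

**Theorem 3.3.** *Let $R\ge2$ and $0\le\delta\le1/200$. Let $I\subset[-1,1]$ be a closed interval of length at least $\rho$, and let $S$ be $\epsilon$-dense in $I$ with*

$$\epsilon=\frac1{200\,n\sqrt R}. \tag{3}$$

*Then the following hold for $\mathcal T_x(S)$.*

*(i) The wrap counts of every $\delta$-ambiguity are independent of the direction.*

*(ii) If $0\in S$ and $I\supset[-120\rho,120\rho]$, which requires $\rho\le1/120$, the scheme $\delta$-unwraps.*

*(iii) If $\rho<1$ and $|S|\ge n$, the only $0$-ambiguity is $h=0$.*

*Proof.* Let $G$ be a trace of a $\delta$-ambiguity. On $S$ it is within $1/32$ of an integer, and Lemma 3.1 gives $|G''|\le1/(48\epsilon^2)$. Call a point *slow* if $|G'|\le1/(8\epsilon)$ there. By the mean value theorem, some point of $I$ has $|G'|\le24R/\rho=24n$. This point is slow.

Let $J\subset I$ be a closed interval of length $3\epsilon$ containing a slow point. Then $|G'|\le3/(16\epsilon)$ on $J$, so $G$ varies by at most $9/16$ on $J$. Choose points of $S$ in the first and last thirds of $J$. The values of $G$ at these points have the same nearest integer, and hence differ by at most $1/16$. The points are at least $\epsilon$ apart, so $|G'|\le1/(16\epsilon)$ somewhere in $J$. The bound on $G''$ now shows that every point of $J$ is slow.

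Sliding $J$ along $I$ shows that all of $I$ is slow. Thus $\operatorname{dist}(G,\mathbb Z)\le1/8+1/32<1/4$ on $I$, and $G$ is locked by continuity. Lemma 3.2 gives (i) and (ii).

For (iii) we use the Vandermonde argument of [7]. Fix a slice $H$ and $l\ne0$. Then $\widehat H(-s\omega_l,\omega_l)$ is a Laurent polynomial in $e^{\mathrm i\omega_ls}$ with exponents in $\mathbb Z_n$. By (i) and (2), it takes the same value at $n$ distinct points, so it is constant. Hence, for $i\neq0$, the row $H(i,\cdot)$ is constant on $\mathbb Z_p$, and it vanishes by the support constraint. It follows that $h$ is supported in the plane $i=0$, where it equals its integer-valued projection. Since $\operatorname{var}(h)<1$, we get $h=0$. $\square$

By symmetry, the theorem holds for the other families and coordinate axes. In particular, (i) and (iii) supply an explicit mesh for the orthogonal dual-axis scheme of [7], under the full Itoh condition.

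## 4. THE MESH CANNOT BE RELAXED

The function $A\cos(\lambda s)$, with $A$ a positive integer, takes integer values on a set with gaps $O(1/(\lambda\sqrt A))$. Lemma 3.1 leaves room for $A\approx R$ and $\lambda\approx n$, which would match (3). The difficulty is to make all $p^2$ pixels pass near integers at the same tilts, using an object of small variation. The next theorem achieves this with logarithmic losses.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\rho\le1$, $0<\delta<1/2$ and $\ell=\log(n/\delta)$.*

*(a) If $R\ge C\ell^6$, there is a set $S\ni0$, $\epsilon$-dense in $[-1,1]$ with*

$$\epsilon\le\frac{C\ell^5}{n\sqrt R},$$

*such that $\mathcal T_x(S)$ has a $\delta$-ambiguity whose wrap count at one pixel takes every integer value in $[-A,A]$. Here $A\ge R/(C\ell^6)$ is an integer.*

*(b) Put $R'=n\min(\rho,\delta)$. If $R'\ge C\ell^{10}$, the same conclusion holds for the half-turn series $\mathcal T_{xy}(S)$, with*

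$$\epsilon\le\frac{C\ell^7}{n\sqrt{R'}},\qquad A\ge\frac{R'}{C\ell^{10}}.$$

The construction occupies Appendix B. Combining it with Theorem 3.3(ii), applied to each family of directions, determines the exponent.

**Corollary 4.2.** *Fix $0<\rho\le1/120$ and $0<\delta\le1/200$. Let $\epsilon_*(n)$ be the supremum of those $\epsilon$ for which $\mathcal T_{xy}(S)$ $\delta$-unwraps whenever $S\ni0$ is $\epsilon$-dense in $[-1,1]$. For large $n$,*

$$c\,n^{-3/2}\le\epsilon_*(n)\le C\,n^{-3/2}\log^7n,$$

*with constants depending on $\rho$ and $\delta$. For $\mathcal T_x(S)$ the same holds with $\log^5n$.*

Part (a) needs very little noise. Fix $\rho$ and take $\delta=\exp(-n^\gamma)$ with $0<\gamma<1/10$. The mesh is then $O(n^{-3/2+5\gamma})=o(1/n)$, and the wrap counts vary by at least order $n^{1-6\gamma}$. So the direction-independence step of [7], with $\epsilon$ of order $1/n$, does not withstand any noise that is polynomially small in $n$.

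Part (b) can be made to satisfy all the geometric hypotheses of [7, Theorem 9.2]. That theorem asks that the scheme be *$\epsilon$-connected*, meaning connected by steps of angle at most $\epsilon$. In its variant (y), the scheme must contain $(1,0,0)$, a direction $(\beta_0,0,1)$, and $n$ directions $(\beta_l,1,\alpha_l)$ with $|\alpha_l|,|\beta_l|<1$. The numbers $\alpha_l\xi+\beta_l\eta$ must be distinct for each nonzero integer frequency $(\xi,\eta)$.

**Corollary 4.3.** *Fix $0<\rho<1$ and $0<\delta<1/2$. For large $n$, some scheme satisfies these hypotheses with $\epsilon=O(n^{-3/2}\log^7n)$ and does not $\delta$-unwrap.*

*Proof.* Apply Theorem 4.1(b) with $\delta/2$. Adjoin $n$ generic directions very close to members $y(s,0)$ of the series with $|s|<1$. Also adjoin $x(0,1/\beta_0)$, which is parallel to $(\beta_0,0,1)$, with $\beta_0$ very large. Projections are continuous in the slopes, so the same object is a $\delta$-ambiguity of the enlarged scheme. $\square$

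This scheme is a small perturbation of a great circle, which the hypotheses permit.

## 5. THE NUMBER OF PROJECTIONS

A mesh condition has to cover the worst placement of the tilts. The next theorem treats the best placement.

**Theorem 5.1.** *Let $R\ge2$ and $0<\delta\le1/200$.*

*(a) For $\rho\le1$, every scheme $\mathcal T$ that $\delta$-unwraps satisfies*

$$|\mathcal T|\ge cR\Big(1+\frac{\log R}{\log(1/\delta)}\Big).$$

*(b) For $\rho\le1/120$, there is $S\subset[-120\rho,120\rho]$ such that $\mathcal T_x(S)$ $\delta$-unwraps and*

$$|S|\le CR\Big(1+\frac{\log R}{\log(1/\delta)}\Big).$$

Appendices C and D contain the proofs. Part (a) assumes nothing about the geometry of $\mathcal T$. It does not even assume that the unwrapped projections determine the object. At fixed $\rho$ and $\delta$, it rules out each of the three tilting schemes of [7] when sampled with $O(n)$ directions. Part (b) adapts the geometric sequence of sensitivities used in temporal phase unwrapping [10].

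The bounds depend on $n$ only through $R=\rho n$. For slowly varying objects, the measured phases can therefore be unwrapped from far fewer than $n$ views.

## 6. CONCLUSIONS AND DISCUSSION

At a small fixed Itoh constant and noise level, a well-placed single-axis series unwraps with order $n\log n$ views, and no scheme does better. A guarantee based only on the largest gap between tilts needs mesh $n^{-3/2}$, up to logarithms. The spacing pattern thus matters by a factor $n^{1/2+o(1)}$.

Three questions are left open. First, our ambiguities are approximate, so we have not decided whether mesh $c/n$ suffices for exact data. Second, we have not found the sharp mesh for conical or dual-axis orbits, whose Fourier slices overlap away from a common axis. Third, we have not optimized the powers of the logarithm, and we do not know whether any logarithmic loss is necessary.

## APPENDIX A. PROOFS OF LEMMAS 3.1 AND 3.2

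We use Bernstein's inequality [5]: an exponential sum $G$ with frequencies in $[-\sigma,\sigma]$ satisfies $\sup_{\mathbb R}|G'|\le\sigma\sup_{\mathbb R}|G|$.

**A.1. Proof of Lemma 3.1.** Fix $c_2$ and put

$$H_i(y)=\sum_jh(i,j,c_2)D_p(y-j),\qquad V_i(y)=H_i(y+1)-H_i(y-1).$$

Write $\Delta_aV(y)=V(y+a)-2V(y)+V(y-a)$. Then

$$G(s)=\sum_{i\in\mathbb Z_n}\Delta_1V_i(c_1+si). \tag{4}$$

The cyclic differences $d_j=h(i,j+1,c_2)-h(i,j,c_2)$, $j\in\mathbb Z_p$, satisfy $|d_j|\le\rho$, and

$$V_i(y)=\sum_{j\in\mathbb Z_p}d_j\,[D_p(y-j)+D_p(y-j-1)].$$

By Poisson summation, $D_p(t+\frac12)+D_p(t-\frac12)$ is the $p$-periodization of

$$K(t)=\int_{-1/2}^{1/2}2\cos(\pi\xi)e^{2\pi\mathrm i\xi t}\,d\xi=\frac{\cos\pi t}{\pi}\Big(\frac1{t+1/2}-\frac1{t-1/2}\Big).$$

For $|t|<1/2$, the sums of $|K(t-j)|$ over $j\ge1$ and over $j\le-1$ telescope, and together they equal $K(t)$. Hence $\sum_{j\in\mathbb Z}|K(t-j)|=2K(t)\le8/\pi<3$. This upper bound extends to all $t$ by continuity and periodicity. Therefore

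$$|V_i|\le3\rho. \tag{5}$$

Now (4) gives $|G|\le12\rho n$. The frequencies of $G$ are the numbers $\omega_li$, which have modulus at most $\pi n/2$. Bernstein's inequality gives the remaining bounds. $\square$

**A.2. Proof of Lemma 3.2.** The symbol of $\Phi$ is $(z-z^{-1})(z-2+z^{-1})$. Since $p$ is odd, its only zero among the $p$-th roots of unity is $1$. So the kernel of $\Phi$ consists of the arrays that are constant in $c_1$.

Write $\nu_s$ for the wrap counts. At each pixel, $\Phi\nu_s$ is the integer nearest to $G(s)$, which does not depend on $s$. Thus $\nu_s-\nu_{s'}$ is constant in $c_1$. By (2), the sum $\sum_{c_1}h_{x(s,0)}(c_1,c_2)$ does not depend on $s$. The constant therefore has modulus at most $2\delta$, and so it is zero. Denote the common array by $\nu$.

For the second assertion, put $\theta=120\rho$. Let $\phi_a(s)=(a-|s|)_+/a^2$, which is a probability density satisfying $V''*\phi_a=a^{-2}\Delta_aV$. For $a=\theta|i|>0$,

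$$\int\Delta_1V_i(c_1+si)\phi_\theta(s)\,ds=(V_i''*\phi_1*\phi_a)(c_1)=a^{-2}\Delta_a(V_i*\phi_1)(c_1).$$

By (5), this is bounded in modulus by both $12\rho$ and $12\rho a^{-2}$. The first bound also holds for $i=0$. Summing over $i$ and comparing with an integral,

$$\Big|\int G\phi_\theta\Big|\le12\rho\sum_{i\in\mathbb Z}\min\{1,(\theta i)^{-2}\}\le12\rho\Big(1+\frac4\theta\Big)\le\frac{60\rho}\theta=\frac12 .$$

The integer to which $G$ is locked has modulus at most $3/4$, so it is zero. Hence $\Phi\nu=0$, and $\nu$ is constant in $c_1$. The untilted projection vanishes at $c_1=n-1$, so $\nu=0$. $\square$

## APPENDIX B. PROOF OF THEOREM 4.1

Set

$$N=\lceil8\ell\rceil,\qquad L=N^3,\qquad \omega_*=\frac1{16N^2},\qquad \lambda=4\Big\lfloor\frac{n}{20000N^2}\Big\rfloor .$$

Then $15\le N\le9\ell$, $\log n\le N$ and $e^{-N}\le(\delta/n)^8$. Taking the constant of the theorem large makes $n/N^6$ as large as we need. In particular,

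$$N\le\frac{n}{10^4N^2}\le\lambda\le\frac n{5000N^2}.$$

On $[-\pi,\pi]^2$, let $(r,\varphi)$ be the polar coordinates of $(\xi,\eta)$, and put $m=\max(|\xi|,|\eta|)$.

**B.1. An integer sequence.** We use the pigeonhole argument of Bloch and Pólya [4]. As $E$ ranges over the subsets of $\{1,\dots,L\}$, the vector $(\sum_{j\in E}j^k)_{0\le k<N}$ takes at most $L^{N(N+3)/2}<2^L$ values. Subtracting the indicators of two sets with the same vector gives a nonzero $b\in\{-1,0,1\}^L$ with $\sum_jb_jj^k=0$ for $0\le k<N$.

Define $u(\pm2j)=b_j$, and $u=0$ elsewhere. Its transform $\widehat u(\omega)=2\sum_jb_j\cos(2j\omega)$ is even and $\pi$-periodic. Taylor's formula gives $|\widehat u(\omega)|\le2L(2L|\omega|)^N/N!$. Since $N!\ge(N/e)^N$ and $e/8<1/e$, we obtain

$$|\widehat u|\le2L,\qquad|\widehat u'|\le4L^2,\qquad|\widehat u(\omega)|\le2Le^{-N}\ \text{ if }\operatorname{dist}(\omega,\pi\mathbb Z)\le\omega_*. \tag{6}$$

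**B.2. The star.** We use the standard cutoffs of [12, Section 1.4]. Convolve the indicators of $\{|\xi|\le\pi-3\omega_*/4\}$ and $\{|\xi|\le3\omega_*/4\}$ with $N+1$ centered uniform densities, each of width $\omega_*/(2N+2)$. Call the results $\chi$ and $\chi_0$. They are even, of class $C^N$, and nonincreasing in $|\xi|$. Placing each derivative on a different density bounds their $k$-th derivatives by $(128N^3)^k\le(n/100)^k$ for $k\le N$. Put

$$\Psi(\xi,\eta)=\chi(\xi)\chi(\eta)-\chi_0(\xi)\chi_0(\eta),\qquad W=\Psi\cos(\lambda\varphi).$$

Then $0\le\Psi\le1$. Moreover, $\Psi=1$ for $\omega_*\le m\le\pi-\omega_*$, and $\Psi=0$ unless $\omega_*/2\le m\le\pi-\omega_*/2$. Let

$$w(v)=(2\pi)^{-2}\iint W(\xi,\eta)e^{\mathrm i(v_1\xi+v_2\eta)}\,d\xi\,d\eta,\qquad v\in\mathbb Z^2.$$

These coefficients are real, because $W$ is real and even. We claim that

$$\|w\|_\infty\le\frac{CN^3}n,\qquad\sum_{|v|_\infty\ge n/4}|w(v)|\le n^25^{-N}. \tag{7}$$

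*The first bound.* Use polar coordinates, with $r\le5$ and $e_\varphi=(\cos\varphi,\sin\varphi)$. By the monotonicity of the cutoffs, $r\Psi$ has total variation at most $C$ along each ray and each circle.

If $|v|\ge\lambda/10$, integration by parts in $r$ gives

$$|w(v)|\le C\int_0^{2\pi}\frac{d\varphi}{1+|v\cdot e_\varphi|}\le\frac{C\log(2+|v|)}{|v|}\le\frac{C\log n}\lambda .$$

If $|v|<\lambda/10$, consider the phases $rv\cdot e_\varphi\pm\lambda\varphi$. Their first $\varphi$-derivatives have modulus at least $\lambda/2$, and their second have modulus at most $\lambda/2$. One integration by parts in $\varphi$ gives $|w(v)|\le C/\lambda$. Both estimates are at most $CN^3/n$.

*The second bound.* Write

$$\cos(\lambda\varphi)=\operatorname{Re}\Big(\frac{\xi+\mathrm i\eta}{\xi-\mathrm i\eta}\Big)^{\lambda/2}.$$

On the support of $\Psi$ we have $r\ge\omega_*/2$. Shift either variable by a complex number $z$ with $|z|\le\omega_*/4$. The power then has modulus at most

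$$\Big(\frac{r+|z|}{r-|z|}\Big)^{\lambda/2}\le e^{4\lambda|z|/\omega_*}.$$

For $1\le k\le N$, apply Cauchy's estimate on the circle $|z|=k\omega_*/(4\lambda)$. It bounds the $k$-th derivative of $\cos(\lambda\varphi)$ in either variable by $(4e\lambda/\omega_*)^k\le(n/25)^k$. By the Leibniz rule,

$$|\partial_\xi^NW|,\ |\partial_\eta^NW|\le2(n/20)^N.$$

Thus $|w(v)|\le2\big(n/(20|v|_\infty)\big)^N$. The sum in (7) is consequently at most

$$16\cdot5^{-N}\sum_{j\ge n/4}j\Big(\frac n{4j}\Big)^4\le5^{-N}\Big(4n+\frac{n^2}2\Big)\le n^25^{-N}.$$

This proves (7).

**B.3. The object.** Let $w^\circ$ be the restriction of $w$ to $|v|_\infty<n/4$. Let $a$ be a real array supported in $|v|_\infty\le n/4$, and let $A\le n$ be a positive integer. Both are chosen below. The convolution $a*w^\circ$ is supported in $\mathbb Z_n^2$. Define

$$h(i,j,k)=A\,(a*w^\circ)(i,j)\,\mathbf 1_{\mathbb Z_n}(k).$$

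By (7),

$$\operatorname{var}(h)\le2\|h\|_\infty\le CA\|a\|_1N^3/n. \tag{8}$$

Consider a direction $\mathbf t=x(s,0)$ or $y(s,0)$, and its frequencies in (2). At these frequencies $m=|\omega_l|$. Since $4$ divides $\lambda$, we also have $W=\Psi\cos(\lambda\arctan s)$ there. Suppose that $|\widehat a-\widehat u(m)|\le\tau$ at these frequencies. Then (6) and (7) give

$$\begin{aligned}\big|\widehat a\,\widehat{w^\circ}-\widehat u(m)\cos(\lambda\arctan s)\big|&\le\tau|\widehat{w^\circ}|+|\widehat u(m)|\,|\widehat{w^\circ}-W|+|\widehat u(m)|(1-\Psi)\\&\le2\tau+2Ln^25^{-N}+2Le^{-N}\\&\le2\tau+n^3e^{-N}.\end{aligned}$$

The sequence $u$ is supported in $\mathbb Z_p$, and $n^4e^{-N}\le\delta/2$. Hence (2) yields, at every pixel,

$$\big|h_{\mathbf t}(c_1,c_2)-A\cos(\lambda\arctan s)\,u(c_1)\mathbf 1_{\mathbb Z_n}(c_2)\big|\le2A\tau+\delta/2. \tag{9}$$

*Choice for (a).* Take $a(0,j)=u(j)$, and $a=0$ elsewhere. Then $\widehat a(\xi,\eta)=\widehat u(\eta)$, so $\tau=0$ for every $x(s,0)$ with $|s|\le1$. Also $\|a\|_1\le2N^3$. Set $A=\lfloor R/(C_1N^6)\rfloor$ with $C_1$ a large constant. Then (8) gives $\operatorname{var}(h)\le\rho$.

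*Choice for (b).* The function $\widehat u(m)$ is real, even and $4L^2$-Lipschitz on the torus. Let $\widehat a$ be its product Fejér mean of degree $\lfloor n/4\rfloor$. The Fejér kernel of this degree has first absolute moment at most $C(\log n)/n$. We may therefore take $\tau\le CN^7/n$ for both families.

Parseval's identity for the gradient gives $\sum_v|v|^2a(v)^2\le16L^4$. By the Cauchy–Schwarz inequality,

$$\|a\|_1\le2L+4L^2\Big(\sum_{0<|v|_\infty\le n/4}|v|^{-2}\Big)^{1/2}\le CN^7.$$

Set $A=\lfloor R'/(C_2N^{10})\rfloor$ with $C_2$ a large constant. Then $\operatorname{var}(h)\le\rho$ and $2A\tau\le\delta/2$.

In both cases the right side of (9) is at most $\delta$. The hypotheses of the theorem ensure that $A\ge1$ and that $A$ has the stated size.

**B.4. The tilts.** Take

$$S=\{s\in[-1,1]:A\cos(\lambda\arctan s)\in\mathbb Z\}.$$

This set contains $0$ and $\pm1$. By (9), $h$ is a $\delta$-ambiguity of the relevant series. At a pixel with $u(c_1)\ne0$ and $c_2\in\mathbb Z_n$, its wrap count takes every integer value in $[-A,A]$.

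For $0\le x<y\le\pi$,

$$\cos x-\cos y\ge2\sin^2\frac{y-x}2\ge\frac{2(y-x)^2}{\pi^2}.$$

So the values of $\lambda\arctan s$ at consecutive points of $S$ differ by at most $\pi/\sqrt{2A}$. The derivative of $\arctan$ is at least $1/2$ on $[-1,1]$. The gaps of $S$ are therefore at most

$$\frac{\sqrt2\,\pi}{\lambda\sqrt A}\le\frac{CN^2}{n\sqrt A}.$$

Substituting the two values of $A$ gives the stated bounds on $\epsilon$. $\square$

## APPENDIX C. PROOF OF THEOREM 5.1(a)

A unit voxel at the origin has integer projections in every direction. A scheme that unwraps must therefore distinguish it from every object of small amplitude. We show that this forces the projection map to have many large singular values, and then compare volumes. Write $M=|\mathcal T|p^2$.

**C.1. A dual vector.** For $v\in\mathbb Z^3$, let $e_{\mathbf t}(v)$ be the projection of the unit voxel at $v$, as given by (1). Its discrete Fourier transform has modulus one and is multiplicative in $v$. Hence cyclic convolution with $e_{\mathbf t}(v)$ is an orthogonal map $U_{\mathbf t,v}$, and

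$$U_{\mathbf t,v}\,e_{\mathbf t}(v')=e_{\mathbf t}(v+v'),\qquad\|e_{\mathbf t}(v)\|_2=1.$$

Each $e_{\mathbf t}(0)$ is the unit array at the origin. Since $\mathcal T$ $\delta$-unwraps, the point $(e_{\mathbf t}(0))_{\mathbf t}$ lies outside the compact convex symmetric set

$$\{(h_{\mathbf t}+z_{\mathbf t})_{\mathbf t}:\ h\text{ an object},\ \|h\|_\infty\le\rho/2,\ \|z_{\mathbf t}\|_\infty\le\delta\}.$$

Take a separating functional $(y_{\mathbf t})_{\mathbf t}$, and put $b(v)=\sum_{\mathbf t}\langle y_{\mathbf t},e_{\mathbf t}(v)\rangle$. After normalization,

$$b(0)=1>\frac\rho2\sum_{v\in\mathbb Z_n^3}|b(v)|+\delta\sum_{\mathbf t}\|y_{\mathbf t}\|_1. \tag{10}$$

**C.2. Singular values.** Let $Q=\{0,\dots,\lfloor(n-1)/2\rfloor\}^3$ and $q=|Q|\ge n^3/8$. Note that $Q-Q\subset\mathbb Z_n^3$. By (10), the matrix $B=[b(v'-v)]_{v,v'\in Q}$ has trace $q$ and operator norm at most $2/\rho$.

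Put $\mu_{\mathbf t}=\|y_{\mathbf t}\|_2/\sum_{\mathbf t'}\|y_{\mathbf t'}\|_2$, and omit directions with $\mu_{\mathbf t}=0$ from the next two definitions. Let $X$ map $h\in\mathbb R^Q$ to $(\sqrt{\mu_{\mathbf t}}\,h_{\mathbf t})_{\mathbf t}$. Let $Y$ have the rows $(U_{\mathbf t,v}y_{\mathbf t}/\sqrt{\mu_{\mathbf t}})_{\mathbf t}$, for $v\in Q$. Then $B=YX$. The columns of $X$ have norm one, and the rows of $Y$ have norm $\sum_{\mathbf t}\|y_{\mathbf t}\|_2\le1/\delta$.

The singular values $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ sum to at least $q$, and at most $M$ of them are nonzero. Hence $q\le2M/\rho$, which gives

$$r:=|\mathcal T|/R\ge1/64. \tag{11}$$

The singular values below $q/(2M)$ sum to at most $q/2$. So at least $\rho q/4$ singular values are at least $q/(2M)$. With $k=\lceil\rho q/8\rceil$, it follows that $\sigma_{2k-1}(B)\ge q/(2M)$.

The Frobenius norm of $Y$ gives $\sigma_k(Y)^2\le q/(k\delta^2)\le8/(\rho\delta^2)$. Now apply the product inequality $\sigma_{2k-1}(YX)\le\sigma_k(Y)\sigma_k(X)$ [9, Section 3.3]. Using $\rho q/M\ge1/(32r)$, we find

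$$\rho\,\sigma_k(X)^2\ge\frac{\delta^2}{32}\Big(\frac{\rho q}M\Big)^2\ge\frac{c\,\delta^2}{r^2}. \tag{12}$$

**C.3. Volumes.** Let $Z$ be the $k\times q$ matrix obtained by projecting $X$ onto its first $k$ left singular vectors. Its columns have norm at most one, so its $k\times k$ minors $\det Z_E$ have modulus at most one. The zonotope $Z([0,1]^Q)$ has volume $\sum_E|\det Z_E|$ [14]. By the Cauchy–Binet formula and (12),

$$\operatorname{vol}Z([0,\rho/2]^Q)\ge(\rho/2)^k\sum_E(\det Z_E)^2=(\rho/2)^k\prod_{j\le k}\sigma_j(X)^2\ge\Big(\frac{c\,\delta^2}{r^2}\Big)^k. \tag{13}$$

Divide $\mathbb R/\mathbb Z$ into $\lceil1/\delta\rceil$ equal arcs. Sort the objects of $[0,\rho/2]^Q$ according to the arcs containing their $M$ wrapped measurements. Two objects $h,h'$ in the same class differ by a $\delta$-ambiguity. Its wrap counts vanish, so $\|Z(h-h')\|_2\le p\delta$.

The set in (13) is thus covered by $\lceil1/\delta\rceil^M$ balls of radius $p\delta$. Since $k\ge Rn^2/64$, each ball has volume at most

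$$(2\pi e/k)^{k/2}(p\delta)^k\le(C\delta/\sqrt R)^k.$$

Also $M/k\le256r$. Comparing volumes gives

$$\lceil1/\delta\rceil^{256r}\ge c\,\delta\sqrt R/r^2.$$

Taking logarithms and using (11), we get $\log R\le Cr\log(1/\delta)$. Together with (11), this proves the bound. $\square$

## APPENDIX D. PROOF OF THEOREM 5.1(b)

Set

$$\theta=120\rho,\quad d=\lceil1600R\rceil,\quad\gamma=\max(6\delta,1/d),\quad b=\Big\lfloor\frac1{16\gamma}\Big\rfloor,\quad K=\Big\lceil\frac{\log d}{\log b}\Big\rceil.$$

Then $\gamma\le1/32$, $b\ge2$ and $1/\gamma\le b^6$. Let $\varphi_l=\pi l/(4d)$ and $\tau_k=\pi b^{-k}/(4d)$, and define

$$S=\{\theta\cos(\varphi_l+\tau_k):0\le l<8d,\ 0\le k\le K\}.$$

The level $k=0$ consists of the points $\theta\cos\varphi_l$, and these include $0$. Since $K\le7+12\log d/\log(1/\delta)$, the set $S$ has the required size.

Every angle is within $\pi/(8d)$ of the grid $\{\varphi_l\}$. So Bernstein's inequality gives

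$$\|F\|_\infty\le2\max_l|F(\varphi_l)| \tag{14}$$

for every trigonometric polynomial $F$ of degree at most $d$.

Let $G$ be a trace of a $\delta$-ambiguity of $\mathcal T_x(S)$. Let $P$ be the Taylor polynomial of degree $d-1$ of $x\mapsto G(\theta x)$ at $0$. Since $\pi n\theta/2\le d/8$, Lemma 3.1 gives

$$|G(\theta x)-P(x)|\le12R(e/8)^d\le1/d\qquad(|x|\le1).$$

Put $F(\varphi)=P(\cos\varphi)$. Then $|F|\le d/2$, and $F$ is within $2\gamma$ of an integer at every angle $\varphi_l+\tau_k$.

Consider the differences $F_k(\varphi)=F(\varphi+\tau_k)-F(\varphi)$. We show by downward induction that $\|F_k\|_\infty\le1/2$. For $k=K$, Bernstein's inequality gives $\|F_K\|_\infty\le\tau_Kd^2/2\le\pi/8$. Suppose the bound holds for some $k\ge1$. On the grid, $F_k$ is within $4\gamma\le1/8$ of an integer, which must be zero. By (14), $\|F_k\|_\infty\le8\gamma$. Since $F_{k-1}$ is a sum of $b$ translates of $F_k$, we get $\|F_{k-1}\|_\infty\le8b\gamma\le1/2$.

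The case $k=0$ shows that all the values $F(\varphi_l)$ have the same nearest integer. By (14), $F$ stays within $4\gamma$ of this integer. Hence $G$ stays within $5\gamma<1/4$ of it on $[-\theta,\theta]$. Every trace is therefore locked, and Lemma 3.2 shows that the wrap counts vanish. $\square$
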